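# High Dimensional Quadratic Discriminant Analysis with Rare and Weak Signals: Phase Transitions for Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian classes in $\mathbb R^p$ differ by rare and weak signals in their means and precision matrices, and $n=p^\delta$ training samples are drawn from each, $0<\delta<1$. For this model, Wang, Wu and Yao gave quadratic classifiers that use the entries of the unknown precision matrices when these can be recovered one by one. We determine the cost of going further. We take the precision signals to have symmetric signs, and the exponents of the model to be known and off the phase boundaries.

The cost is memorization: the mutual information between the classifier and the training data, given the true parameters. In the region defined by the three signal conditions of Wang, Wu and Yao, the error and the memorization can both tend to zero. Outside it, wherever classification is possible, the least memorization is $p^{b^*+o(1)}$ for an explicit $b^*>\delta$. Any smaller exponent forces the error to $1/2$. There are two such phases. In one, it is optimal to store sample variances. In the other, it is optimal to store whole data vectors, and more training data do not lower the exponent. The same exponent gives the least differential privacy budget, $p^{b^*-\delta+o(1)}$, when the additive privacy parameter is $1/(np)$.

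**Keywords:** quadratic discriminant analysis, rare and weak signals, phase transitions, memorization, differential privacy.

## 1. Introduction

Suppose we observe $n$ training samples from each of two classes, where class $k\in\{0,1\}$ has law $N(\mu_k,\Omega_k^{-1})$ on $\mathbb R^p$ and $p\gg n$. We want to predict the label $Y$ of a fresh sample $X$.

When $\Omega_0=\Omega_1$ and the mean difference is rare and weak, the limits of classification are well studied; see [8, 9, 12, 14]. When $\Omega_0\ne\Omega_1$, the natural method is quadratic discriminant analysis (QDA), whose minimax rates under sparsity are given in [6]. Wang, Wu and Yao [22] introduced a rare and weak model for this case. For unknown precision matrices, they proposed to estimate them by Partial Correlation Screening (PCS) [11], threshold the estimates, and apply QDA.

Their results leave two questions.

- Their classifiers use an entry of an unknown precision matrix only if it exceeds the noise level $n^{-1/2}$. Their lower bound needs the far stronger condition $\|\Omega_0-\Omega_1\|_F\to0$. Is the level $n^{-1/2}$ an artifact of thresholding, or does the problem itself change there?
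- Their classifiers retain only a sparse estimate. If weaker entries can be used, how much must a classifier retain?

This paper answers both questions.

- We show that the problem does change. Weaker entries can be learned from, but only by a classifier that carries polynomially many bits of sample-specific information per training sample.
- We find the exact exponent of this information, and give polynomial-time quadratic classifiers that attain it.
- We show that the same classifiers attain the best possible exponent of the privacy budget.

### 1.1. Memorization and privacy

Let $\Theta$ denote the unknown parameters and $\mathbb X$ the training data. A *rule* $L$ is a possibly randomized map from $\mathbb X$ to a classifier $h:\mathbb R^p\to\{0,1\}$. The form of $h$ is unrestricted. Define
$$
MR(L)=\tfrac12P(h(X)=0\mid Y=1)+\tfrac12P(h(X)=1\mid Y=0),\qquad \mathrm{Mem}(L)=I(h;\mathbb X\mid\Theta).
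$$
The second quantity is the excess memorization of [3, 5, 10]. It does not count what $h$ has learned about $\Theta$. If $h$ can be encoded in $B$ bits, then $\mathrm{Mem}(L)\le B$.

A rule is *$(\lambda,\omega)$-private* (differentially private) if $P(h\in S\mid\mathbb X)\le e^\lambda P(h\in S\mid\mathbb X')+\omega$ for all $S$, whenever $\mathbb X$ and $\mathbb X'$ differ in one feature vector.

Brown et al. [5] proved that memorization of order $np$ can be necessary in problems with many subpopulations, each seen only once. The closest work to ours is by Feldman, Kornowski and Lyu [10]. For a binary Gaussian problem with an unknown mean, they proved a lower bound of order $p/n$, tight up to logarithms for $n\le\sqrt p$. Related bounds for estimation problems appear in [23] and, for covariance estimation with limited communication, in [15].

The method of [10] needs a strong data processing inequality between the training set and the test point. Here their joint law is a mixture of Gaussian graphical models, which does not factor over features. We avoid this mixture by resampling the parameters of the test point one coordinate at a time.

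### 1.2. Asymptotic rare and weak signal model

We use the model of [22]. The class means are $\mu_1=\mu$ and $\mu_0=-\mu$, and $\Omega_k=\Sigma_k^{-1}=I+D^{(k)}+V^{(k)}$. Here $D^{(k)}$ is diagonal and $V^{(k)}$ is symmetric with zero diagonal. With $\mathcal M_x$ the point mass at $x$, the coordinates of $\Theta$ are independent, with laws
$$
\mu(i)\sim(1-\epsilon)\mathcal M_0+\epsilon\mathcal M_\tau,\qquad
D^{(k)}_{ii}\sim\tfrac12\mathcal M_\xi+\tfrac12\mathcal M_{-\xi},
$$
$$
V^{(k)}_{ij}\sim(1-\nu)\mathcal M_0+\tfrac\nu2\mathcal M_\eta+\tfrac\nu2\mathcal M_{-\eta},\quad i<j .
$$
The sizes are tied to $p$ by
$$
n=\lfloor p^\delta\rfloor,\quad\epsilon=p^{-\zeta},\quad\tau=p^{-\theta},\quad\xi=p^{-\gamma},\quad\eta=p^{-\alpha},\quad\nu=p^{-\beta},
$$
where $0<\delta,\zeta,\theta,\gamma,\alpha<1$, $0<\beta<2$ and $\beta>1-2\alpha$. On the negligible event $\|D^{(k)}+V^{(k)}\|>1/2$ we set $\Omega_k=I$.

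We call this the ARW model. We have fixed the class sizes, and we have chosen symmetric signs on the diagonal, where [22] specifies only the magnitude. Rules may depend on the six exponents. Throughout, we write
$$
\kappa=2-2\alpha-\beta<1,\qquad\sigma^2=\eta^2\nu=p^{\kappa-2},\qquad s^2=\xi^2+p\eta^4\nu .
$$

### 1.3. Phase transitions

The boundary for the mean in [22] can be written as
$$
\rho_\delta(\zeta)=\max\{1/2-\zeta,\ \min\{\delta/2,(1-\zeta)/2\}\}.
$$
Let $\mathcal S$ be the region where at least one of the following holds:

- (S1) $\theta<\rho_\delta(\zeta)$;
- (S2) $\gamma<\delta/2$;
- (S3) $\alpha<\delta/2$ and $\kappa>0$.

These are the three sources of success in [22, Theorems 2.3 and 2.4], with their side conditions dropped. Let $\mathcal W$ be the interior of the complement:
$$
\mathcal W=\{\theta>\rho_\delta(\zeta),\ \ \gamma>\delta/2,\ \text{ and either }\alpha>\delta/2\text{ or }\kappa<0\}.
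$$
Put
$$
b_1=\min\{4\gamma,\ 8\alpha+2\beta-2\}-\delta,\qquad b_2=3-2\kappa,
$$
so that $p^{b_1}\asymp1/(ns^4)$ and $p^{b_2}=1/(p\sigma^4)$. On $\mathcal W$ define
$$
b^*=\begin{cases}b_1,& b_1<1,\\ b_2,& b_1>1,\ b_2<1+\delta,\\ \infty,& b_1>1,\ b_2>1+\delta.\end{cases}
$$
We leave $b^*$ undefined in the remaining boundary cases. On $\mathcal W$, the quantity $ns^2=n\xi^2+n\eta^2p^{\kappa-1}$ is polynomially small, so $b_1>\delta$. Also $b_2>1$. Hence $b^*>\delta$.

**Theorem 1.1 (Lower bound).** *Consider the ARW model at a point of $\mathcal W$ where $b^*$ is defined, and let $b<b^*$. Then $MR(L)\to1/2$ if either*

- *(a) $\mathrm{Mem}(L)\le p^b$; or*
- *(b) $L$ is $(p^{b-\delta},1/(np))$-private.*

*If $b^*=\infty$, then $MR(L)\to1/2$ for every rule.*

**Theorem 1.2 (Upper bound).** *Consider the ARW model. In each case below there are a constant $c>0$ and a polynomial-time rule with $MR(L)\to0$ and the stated properties for large $p$.*

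- *(i) In $\mathcal S$: $\mathrm{Mem}(L)\to0$, and $L$ is $(p^{-c},e^{-p^c})$-private.*
- *(ii) In $\mathcal W$, for any $b>b^*$: the classifier can be encoded in $p^b$ bits, so $\mathrm{Mem}(L)\le p^b$, and $L$ is $(p^{b-\delta},e^{-p^c})$-private.*

Up to boundaries, $\mathcal S$ is therefore exactly the region where classification is possible without memorization. It cannot be enlarged even by allowing $p^{o(1)}$ bits per training sample. Outside $\mathcal S$ there are two ways to succeed.

(i) When $b^*=b_1$, one stores about $p^{b_1}$ sample variances. These can be useful even if the diagonal signal $\xi$ is negligible. Each nonzero entry in row $j$ of $V$ raises the variance of feature $j$ by about $\eta^2$, so the variances reflect the degrees of the graph. This is the source of the term $p\eta^4\nu$ in $s^2$.

(ii) When $b^*=b_2$, one stores about $p^{2-2\kappa}$ whole vectors in $\mathbb R^p$. The exponent $b_2$ does not depend on $\delta$. Near the boundary of impossibility it approaches $1+\delta$, the exponent of the size of the entire training set.

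### 1.4. An example

Take $\alpha=\beta=0.35$, $\gamma=\theta=0.9$ and any $\zeta$. All four phases appear as the sample size grows.

| Sample size $n=p^\delta$ | Least memorization | What is kept |
|---|---|---|
| $0<\delta<0.1$ | classification is impossible | |
| $0.1<\delta<0.5$ | $p^{1.1+o(1)}$ | about $p^{0.1}$ data vectors |
| $0.5<\delta<0.7$ | $p^{1.5-\delta+o(1)}$ | sample variances |
| $0.7<\delta<1$ | $o(1)$ | the matrix $V^{(1)}$ |

In the second row the training set grows by a factor of nearly $p^{0.4}$, and the exponent does not move. This contrasts with the $1/n$ decay for an unknown mean in [10].

### 1.5. Content and notations

Section 2 gives the algorithms, a quantitative lower bound, and the case of known $\Omega_0$. Sections 3 and 4 prove the lower and upper bounds, and Section 5 is a discussion. The lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. The map $\Pi$ subtracts from a vector the average of its entries. Constants $c,C>0$ depend only on the fixed exponents. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-r})$ for every $r$.

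## 2. Phase transition for memorization

### 2.1. Three QDA approaches

Pair the class 1 samples and divide each difference by $\sqrt2$. This gives $Z_1,\dots,Z_N$, $N=\lfloor n/2\rfloor$, which are i.i.d. $N(0,\Sigma_1)$ given $\Theta$. For a symmetric matrix $A$ with trace zero, let
$$
h_A(x)=1\{x^\top Ax>\|A\|_F\ln p\}.
$$
The first two algorithms begin by clipping each entry of each $Z_a$ to $[-\ln p,\ln p]$. They round each stored number to the nearest point of $p^{-5}\mathbb Z\cap[-p,p]$. The variables $g_j$ and vectors $g_l$ below are independent and standard normal.

**Algorithm QDAv (stored variances), with $m\le p$.**

1. Store $\hat v_j=N^{-1}\sum_aZ_{aj}^2+N^{-1/2}g_j$ for $j\le m$.
2. Let $A=\mathrm{diag}(\Pi\hat v,0,\dots,0)$ and output $h_A$.

**Algorithm QDAs (stored samples), with $m\le N$.**

1. Take $m$ disjoint blocks of $q=\lfloor N/m\rfloor$ indices. Store $T_l=q^{-1/2}\sum_{a\in\text{block }l}Z_a+g_l$ for $l\le m$.
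2. Let $A$ be $m^{-1}\sum_lT_lT_l^\top$ with its diagonal set to zero, and output $h_A$.

**Algorithm QDAr (exact recovery), with $M$ blocks.**

1. Split the class 1 samples into $M$ blocks of size $\lfloor n/M\rfloor$. Compute a classifier from each block by the recovery procedure of Section 4.2.
2. Add Laplace noise of scale $\sqrt M$ to the count of the most frequent classifier.
3. Output that classifier if the result exceeds $3M/4$, and output $h\equiv0$ otherwise.

The voting step in QDAr is the stability method of Thakurta and Smith [19].

### 2.2. A bound for every rule

For lower bounds we may assume that $h$ takes countably many values. Indeed, fix a sequence of classifiers that is dense among all classifiers in $L^1(N(0,I))$. Replace $h$ by the first member within a small distance of it. This changes $MR$ arbitrarily little, does not increase $\mathrm{Mem}$, and preserves privacy. Define
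$$
\imath=\ln\frac{P(h\mid\mathbb X)}{P(h\mid\Theta)},\qquad B_\Theta=1+E[\min\{\imath^+,np\}\mid\Theta],\qquad B=EB_\Theta .
$$

**Proposition 2.1.** *In the ARW model with exponents in $\mathcal W$, uniformly over rules,*
$$
|MR(L)-1/2|\le C\sigma^2\sqrt{pB}+Cs^2\sqrt{n\min\{B,p\}}\,\ln p+o(1).\tag{1}
$$

**Remark 1.** The two terms correspond to QDAs and QDAv. The second stops growing at $B=p$, because there are only $p$ variances. This is why $b^*$ jumps at $b_1=1$.

**Remark 2.** Since $b_2>1$, every quadratic classifier with $p^{1+o(1)}$ nonzero coefficients, each of $p^{o(1)}$ bits, fails in the phase $b^*=b_2$. At that numerical precision, this covers plug-in QDA with any precision matrix estimator that keeps a bounded number of entries per row, however it is tuned.

### 2.3. Phase transitions with partial information

Now let $\Omega_0=I$ be known, with the rest of the model unchanged. The norm of $X$ can then separate the classes without any training.

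**Theorem 2.2.** *Consider the ARW model with $\Omega_0=I$.*

- *(i) Theorem 1.2(i) holds in $\mathcal S$, and also whenever $\gamma<1/4$ or $\kappa>1/2$.*
- *(ii) At points of $\mathcal W$ with $\gamma>1/4$ and $\kappa<1/2$, Theorems 1.1 and 1.2(ii) hold. There $b^*=4\gamma-\delta$ if $\gamma<(1+\delta)/4$, and $b^*=\infty$ if $\gamma>(1+\delta)/4$.*

**Remark 3.** When only the diagonal is informative, [22] leaves open the range $\delta/2<\gamma<1/2$, and attributes the loss to its truncation step. Theorem 2.2 splits this range. The part below $1/4$ needs no training. The rest of the part below $(1+\delta)/4$ costs $p^{4\gamma-\delta+o(1)}$ bits. Above $(1+\delta)/4$, classification is impossible.

## 3. Proof of lower bounds

### 3.1. Preparations

We use the following standard facts; see [4, 13, 20, 21].

- **(F1)** Let $X$ be Gaussian with covariance at most $2I$. Then $\mathrm{Var}f(X)\le2E\|\nabla f(X)\|^2$. If $f$ is $K$-Lipschitz, then $Ee^{t(f-Ef)}\le e^{t^2K^2}$. If $f$ is a polynomial of degree $r$, then $\|f\|_{L^4}\le3^{r/2}\|f\|_{L^2}$.
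- **(F2)** Let $S$ be a centered sum of $n'$ i.i.d. products of two centered jointly Gaussian variables with bounded variances. Then $Ee^{tS}\le e^{Cn't^2}$ for $|t|\le c$. So $|S|\le\sqrt{n'}\ln p$ w.o.p. if $n'\ge p^c$. Also, an $n\times p$ standard Gaussian matrix has norm at most $3\sqrt p$ w.o.p.
- **(F3)** If $f$ is a convex $K$-Lipschitz function of independent variables in $[-\eta,\eta]$, then $P(|f-Ef|>t)\le Ce^{-ct^2/(K\eta)^2}$.
- **(F4)** Let $V$ be symmetric with zero diagonal and independent centered entries, bounded by $\eta$ and of variance at most $\sigma^2$. Then $P(\|V\|>t)\le2p\exp\{-t^2/(2p\sigma^2+2\eta t/3)\}$.

Since $p\sigma^2=p^{\kappa-1}$, (F4) gives a constant $c_0>0$ with $\|V\|\le p^{-c_0}$ w.o.p. We call such a matrix *good*.

The first two lemmas adapt known ideas. The link between privacy and information density under product laws is in the spirit of [16]. Bounding the bias of a sub-Gaussian statistic by mutual information goes back to [17, 18]. It was applied to scores and coordinatewise likelihood ratios in [1, 2].

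**Lemma 3.1.** *Every rule has $B\le\min\{\mathrm{Mem}(L)+2,\ np+1\}$. A $(\lambda,1/(np))$-private rule has $B\le2n\lambda+7n$.*

For fixed $\Theta$, call a vector-valued function $F(\mathbb X)$ *nearly $K$-Lipschitz* if $E[\|F-\tilde F\|^2\mid\Theta]\le p^{-20}$ for some $K$-Lipschitz $\tilde F$.

**Lemma 3.2.** *Fix $\Theta$. Let $F$ be nearly $K$-Lipschitz with mean zero. Let $y(h)$ have norm at most $1$ and lie in a fixed subspace of dimension $d$. Then*
$$
|E[\langle F,y(h)\rangle\mid\Theta]|\le CK\sqrt{\min\{B_\Theta,d\}}+2p^{-10}.
$$

Next we interpolate by resampling coordinates, as in the covariance identities of [7]. Let $U=(U_e)$ be a group of coordinates of $\Theta$ with common law $\pi$. Let $U'$ be independent of everything else, with i.i.d. coordinates of law $\pi'$. Let $o$ be a value charged by both laws. Using independent coins, set $U_e^t=U_e$ with probability $t$, and $U_e^t=U'_e$ otherwise.

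Let $f(u)$ be bounded. It may also depend on $h$, on the other coordinates of $\Theta$, and on independent auxiliary variables. For $e\in\mathcal Z=\{e:U_e=U_e'=o\}$, define:

- $\Delta_e^x$, the change in $f(U^t)$ when $U_e^t$ is changed from $o$ to $x$;
- $\Lambda_e^x$, the likelihood ratio of $\mathbb X$ when $U_e$ is changed from $o$ to $x$;
- $\bar\Lambda_e=\sum_x\pi(x)\Lambda_e^x$, where $\Lambda_e^o=1$.

**Lemma 3.3.**
$$
\frac d{dt}Ef(U^t)=\frac1{\pi(o)\pi'(o)}\,E\sum_{e\in\mathcal Z}\sum_{x\ne o}\bigl(\pi(x)\Lambda_e^x-\pi'(x)\bar\Lambda_e\bigr)\Delta_e^x .\tag{2}
$$

The last two lemmas control the two factors in (2). Let $a_h(x,\Omega)=Eh(X)$ for $X\sim N(x,\Omega^{-1})$. Let $\mathbf e_i$ be the coordinate vectors, and put $J_e=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$ for a pair $e=\{i,j\}$.

**Lemma 3.4 (The test point).** *Let $\|\Omega-I\|\le1/2$, and let $h$ be any classifier.*

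- *(a) For every $x$, $\sum_i(a_h(x\pm\tau\mathbf e_i,\Omega)-a_h(x,\Omega))^2\le C\tau^2$.*
- *(b) $\sum_i(a_h(0,\Omega+2\xi\mathbf e_i\mathbf e_i^\top)-a_h(0,\Omega))^2\le C\xi^2$.*
- *(c) Let $\Delta_e^\pm=a_h(0,\Omega\pm\eta J_e)-a_h(0,\Omega)$. Then $\Delta^\pm=y^\pm+z$, where*
$$
\|y^\pm\|\le C\eta,\qquad\|y^++y^-\|\le C\eta^2,\qquad\|z\|\le C\eta^2\sqrt p,
$$
*and $z$ lies in a subspace of dimension at most $Cp$ that does not depend on $h$.*

**Lemma 3.5 (The training data).** *Fix $\Theta$ with $V^{(k)}$ good.*

- *(a) Let $\alpha>\delta/2$. Let $\Lambda^\pm$ be the vectors of likelihood ratios for changing a zero entry of $V^{(k)}$ to $\pm\eta$. Each is nearly $C\eta\sqrt p$-Lipschitz, and $\Lambda^++\Lambda^-$ is nearly $C\eta^2\sqrt{np}\ln p$-Lipschitz.*
- *(b) Let $\gamma>\delta/2$. The vector of likelihood ratios for changing an entry of $D^{(k)}$ from $-\xi$ to $\xi$ is nearly $C\xi\sqrt n$-Lipschitz.*

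### 3.2. Proof of Proposition 2.1

We have
$$
1-2MR(L)=Ea_h(\mu,\Omega_1)-Ea_h(-\mu,\Omega_0).
$$
Let $(D',V')$ be an independent copy of $(D^{(1)},V^{(1)})$, with precision matrix $\Omega'$. We show that each of the two terms differs from $Ea_h(0,\Omega')$ by at most the right side of (1). Fix $k$. In all three steps only the law of the test point is changed.

*Step 1: remove the mean.* If $2\theta+\zeta>1$, then $E\|\mu\|^2\to0$ and Pinsker's inequality shows that the cost is $o(1)$. Otherwise $\theta>\rho_\delta(\zeta)$ gives $\theta>\delta/2$ and $\theta+\zeta>1/2$.

Apply (2) with $U=\mu$, $o=0$ and $\pi'=\mathcal M_0$. For $i\in\mathcal Z$,
$$
E[(\Lambda_i^\tau)^2\mid\Theta]=\exp\{n\tau^2(\Omega_0+\Omega_1)_{ii}\}\le C.
$$
By Cauchy–Schwarz and Lemma 3.4(a), the derivative is at most $C\epsilon\tau\sqrt p=o(1)$ in absolute value.

*Step 2: replace $V^{(k)}$ by $V'$.* Suppose first that $\kappa<0$. When both matrices are good, the Kullback–Leibler divergence between the two test laws is at most $C\|V^{(k)}-V'\|_F^2$. This has mean $O(p^\kappa)$, so the cost is $o(1)$.

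Otherwise $\alpha>\delta/2$. Apply (2) with $U=V^{(k)}$, $U'=V'$ and $o=0$. Condition on $\Theta$, $U'$ and the coins. This fixes $\mathcal Z$ and $U^t$, and $(\mathbb X,h)$ keeps its law given $\Theta$. Likelihood ratios have conditional mean one and $|\Delta_e^x|\le1$. So the event that $U$ or $U^t$ is not good contributes at most $Cp^2$ times its probability, which is $o(1)$.

On the complementary event, restrict all vectors to $\mathcal Z$. Put $F^\pm=\Lambda^\pm-\mathbf 1$ and $F=F^++F^-$. These have conditional mean zero, and $\bar\Lambda=\mathbf 1+\nu F/2$. By Lemma 3.4(c), the double sum in (2) equals
$$
\frac\nu2\sum_\pm\Bigl\langle F^\pm-\frac\nu2F,\ y^\pm\Bigr\rangle+\frac{\nu(1-\nu)}2\langle F,z\rangle .
$$
Apply Lemmas 3.2 and 3.5(a), with $d\le Cp$ in the last term. The conditional expectation is at most
$$
C\nu\cdot\eta\cdot\eta\sqrt p\,\sqrt{B_\Theta}+C\nu\cdot\eta^2\sqrt p\cdot\eta^2\sqrt{np}\,\ln p\,\sqrt{\min\{B_\Theta,p\}}+o(1)
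$$
in absolute value. Average using Jensen's inequality and integrate over $t$. The cost of this step is at most
$$
C\sigma^2\sqrt{pB}+Cp\eta^4\nu\sqrt{n\min\{B,p\}}\,\ln p+o(1).
$$

*Step 3: replace $D^{(k)}$ by $D'$.* Apply (2) with $U=D^{(k)}$, $U'=D'$ and $o=-\xi$. The derivative is $E\sum_{i\in\mathcal Z}(\Lambda_i^\xi-1)\Delta_i^\xi$. Discard the event that $V^{(k)}$ or $V'$ is not good, as before. Lemmas 3.2, 3.4(b) and 3.5(b) bound the cost by $C\xi^2\sqrt{n\min\{B,p\}}+o(1)$.

Adding the three costs gives (1). $\square$

### 3.3. Proof of Theorem 1.1

Since $b^*>\delta$, we may assume $b>\delta$. Under (a) or (b), Lemma 3.1 gives $B\le Cp^b$. Inequality (1) reads
$$
|MR(L)-1/2|\le C\sqrt{B/p^{b_2}}+C\sqrt{\min\{B,p\}/p^{b_1}}\,\ln p+o(1).
$$
If $b^*=b_1$, both terms vanish because $b<b_1<1<b_2$. If $b_1>1$, the second term vanishes for every rule. The first then vanishes if $b<b_2$. It vanishes for every rule if $b_2>1+\delta$, because $B\le np+1$. $\square$

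### 3.4. Proof of the lower bound in Theorem 2.2

Steps 1–3 apply to class 1, and Step 1 applies to class 0. So (1) holds once we show that $Ea_h(0,\Omega')-Ea_h(0,I)\to0$.

Regard $V'$ as a group of parameters that does not affect the data. Apply (2) with $U=V'$, $\pi'=\mathcal M_0$ and all likelihood ratios equal to one. By Lemma 3.4(c), $\|\Delta^++\Delta^-\|\le C\eta^2\sqrt p$ on the good event. By Cauchy–Schwarz, removing $V'$ costs at most
$$
C\nu p\cdot\eta^2\sqrt p+o(1)=Cp^{\kappa-1/2}+o(1)\to0 .
$$

The test point is now independent of $h$ and has i.i.d. coordinates. Their density relative to $N(0,1)$ is $\frac12\sum_\pm\sqrt{1\pm\xi}\,e^{\mp\xi x^2/2}$. The first-order terms cancel, so this is $1+O(\xi^2)$ in $L^2$. The divergence from $N(0,I)$ is thus $O(p\xi^4)\to0$. This proves (1), and Section 3.3 applies.

Finally, $\kappa<1/2$ gives $b_2>2$. Also $8\alpha+2\beta-2-\delta=4\alpha+2-2\kappa-\delta>1$, whether $\alpha>\delta/2$ or $\kappa<0$. This gives the stated value of $b^*$. $\square$

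## 4. Proof of upper bounds

In this section $\Sigma,D,V$ refer to class 1, and $D$ is identified with its diagonal $(D_j)$. All arguments also hold when $\Omega_0=I$.

### 4.1. Preparations

**Lemma 4.1.** *Let $\theta+\zeta\ge1/2$. Let $A$ be a symmetric trace-zero matrix determined by $D$, $V$, the $Z_a$ and independent noise. If $\langle A,\Sigma\rangle>p^c\|A\|_F$ with probability tending to one, then the error of $h_A$ tends to zero.*

Let $d_j$ be the number of nonzero entries in row $j$ of $V$, and put
$$
w_j=D_j-\eta^2(d_j-Ed_j),\qquad\bar u=1-\sigma^2\mathrm{Tr}\,\Sigma .
$$

**Lemma 4.2.**

- *(a) W.o.p., $|\Sigma_{ij}+V_{ij}|\le\eta/10$ for all $i\ne j$.*
- *(b) W.o.p., $|1/\Sigma_{jj}-\bar u-D_j|\le C\eta\ln p$ for all $j$.*
- *(c) For $m\le p$, let $v=(\Sigma_{jj})_{j\le m}$ and $w=(w_j)_{j\le m}$. Then $\|\Pi(v+w)\|^2=o_P(ms^2)$.*

We also use $\|V\|_F^2=(1+o_P(1))p^\kappa$ and $\|\mu\|^2=(1+o_P(1))p\epsilon\tau^2$. Both follow from the law of large numbers for binomial counts.

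### 4.2. Proof of Theorem 1.2(i)

Choose $c\in(0,\delta/4)$ so that each of $\theta,\alpha,\gamma$ that is below $\delta/2$ is also below $\delta/2-2c$. Take $M=\lceil p^c\rceil$. Within one block, compute the sample mean, and the empirical second moment matrix $\hat\Sigma$ of the scaled pair differences. By (F1) and (F2), w.o.p. their entries are within $p^{c-\delta/2}$ of those of $\mu$ and $\Sigma$. The same bound holds for $(V\hat\Sigma)_{jj}-(V\Sigma)_{jj}$.

We give a classifier $h_\Theta$, determined by $\Theta$, whose error tends to zero and which one block recovers exactly w.o.p. We use the first case that applies.

- *Case 1: $\theta+\zeta<1/2$.* Take $h_\Theta(x)=1\{\mathbf 1^\top x>0\}$, the aggregation used in [22]. It needs no data. It succeeds because $p\epsilon\tau\gg\sqrt p$.

- *Case 2: $\theta<\delta/2$ and $2\theta+\zeta<1$.* Take $h_\Theta(x)=1\{\mu^\top x>0\}$, which succeeds because $\|\mu\|\to\infty$ in probability. Rounding the sample mean to $\{0,\tau\}^p$ recovers $\mu$. Cases 1 and 2 cover (S1).

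- *Case 3: (S3) holds.* Take $h_\Theta=h_{-V}$. Lemma 4.2(a) gives $\langle-V,\Sigma\rangle\ge0.9\|V\|_F^2$, so Lemma 4.1 applies. It also shows that rounding $-\hat\Sigma_{ij}$ to $\{0,\pm\eta\}$ recovers $V$.

- *Case 4: (S2) holds.* Since (S3) fails, $p\eta^4\nu=\eta^2p^{\kappa-1}\le p^{-\delta}=o(\xi^2)$. Take $h_\Theta=h_A$ with $A=-\mathrm{diag}(\Pi D)$. Lemma 4.2(c) with $m=p$ gives $\langle A,\Sigma\rangle=(1+o_P(1))p\xi^2$, while $\|A\|_F\le\xi\sqrt p$. So Lemma 4.1 applies.

  To recover $D$ when $\alpha\ge\delta/2$, note that Lemma 4.2(b) gives $1/\hat\Sigma_{jj}=\bar u+D_j+o(\xi)$ uniformly in $j$, w.o.p. Both signs occur w.o.p., so comparing these numbers with their midrange recovers $D$. When $\alpha<\delta/2$, first recover $V$ as in Case 3. Then put $\hat\Sigma$ into the identity $1+D_j=(1-(V\Sigma)_{jj})/\Sigma_{jj}$ and round.

W.o.p. all blocks return $h_\Theta$, and so does QDAr. Its output takes at most $4^{p^2}$ values. Fano's inequality gives $\mathrm{Mem}(L)\le H(h\mid\Theta)\to0$.

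For privacy, changing one sample changes at most one vote. If the most frequent classifier stays the same, the Laplace noise changes each output probability by a factor of at most $e^{1/\sqrt M}$. If it does not, the top count is at most $M/2+1$ for both data sets. Each then outputs $h\equiv0$ except with probability $e^{-\sqrt M/5}$. So QDAr is $(M^{-1/2},e^{-\sqrt M/5})$-private, which proves the claim with a smaller constant $c$. $\square$

### 4.3. Proof of Theorem 1.2(ii)

W.o.p., clipping changes nothing and rounding changes $A$ by $O(p^{-2})$ in Frobenius norm. We therefore ignore both when verifying the condition of Lemma 4.1. Note that $\theta+\zeta>1/2$ on $\mathcal W$.

Suppose a statistic moves by at most $\Gamma$ in norm when one sample changes, and standard normal noise is added to it. For a shift of norm $\Gamma'\le\Gamma$, the log-likelihood ratio has law $N(\Gamma'^2/2,\Gamma'^2)$. It exceeds $\Gamma^2$ with probability at most $e^{-\Gamma^2/8}$. Hence
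$$
\text{the noisy statistic is }(\Gamma^2,e^{-\Gamma^2/8})\text{-private.}\tag{3}
$$

**Performance of QDAv.** Let $b^*=b_1$. Choose $b_1<b'<\min\{b,1\}$ and $m=\lceil p^{b'}\rceil$. Since $ns^2\le1$, we have $ms^2\ge mns^4\asymp p^{b'-b_1}\to\infty$.

We first show that $\|\Pi v\|^2=(1+o_P(1))ms^2$. Define $w_j'$ like $w_j$, but count only the entries $V_{ji}$ with $i>m$. Then $E(w_j-w_j')^2\le m\eta^4\nu=o(s^2)$. The $w_j'$, $j\le m$, are i.i.d. and centered. Their variance is $(1+o(1))s^2$, and their fourth moment is at most $C(s^4+\eta^4s^2)$. As $ms^2\to\infty$, Chebyshev's inequality gives $\|\Pi w'\|^2=(1+o_P(1))ms^2$. Lemma 4.2(c) gives the claim.

Given $\Theta$, the vector $\hat v-v$ is centered. Its covariance has entries $(2\Sigma_{ij}^2+1\{i=j\})/N$, and so has norm at most $9/N$. Therefore
$$
\langle A,\Sigma\rangle=\langle\hat v,\Pi v\rangle=(1+o_P(1))ms^2,\qquad\|A\|_F\le\|\Pi v\|+\|\hat v-v\|=O_P(\sqrt{m/n}).
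$$
The ratio is at least of order $s^2\sqrt{mn}\asymp p^{(b'-b_1)/2}$ in probability, and Lemma 4.1 applies.

The classifier takes $O(m\ln p)$ bits. Statement (3) holds with $\Gamma^2=m\ln^4p/N=p^{b'-\delta+o(1)}$.

**Performance of QDAs.** Let $b^*=b_2$, so that $\kappa>1-\delta/2$. Choose $b_2<b'<\min\{b,1+\delta\}$ and $m=\lceil p^{b'-1}\rceil$. Given $\Theta$, the $T_l$ are i.i.d. $N(0,\Sigma+I)$.

Let $R$ be the off-diagonal part of $\Sigma$. By Lemma 4.2(a), $\|R\|_F^2\ge p^\kappa/2$ with probability tending to one. Given $\Theta$, the variable $\langle A,\Sigma\rangle=m^{-1}\sum_lT_l^\top RT_l$ has mean $\|R\|_F^2$ and variance at most $18\|R\|_F^2/m$. Also $E\|A-R\|_F^2\le Cp^2/m$. So $\langle A,\Sigma\rangle/\|A\|_F$ is, in probability, at least of order
$$
\min\{p^{\kappa/2},\ p^{\kappa-1}\sqrt m\}\ge\min\{p^{\kappa/2},\ p^{(b'-b_2)/2}\},
$$
and Lemma 4.1 applies.

The classifier takes $O(mp\ln p)$ bits. Statement (3) holds with $\Gamma^2=4p\ln^2p/q=p^{b'-\delta+o(1)}$.

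In both cases $\delta<b'<b$, which gives the stated size and privacy. $\square$

### 4.4. Proof of the upper bound in Theorem 2.2

It remains to treat $\gamma<1/4$ or $\kappa>1/2$. By Case 1 above we may assume $\theta+\zeta\ge1/2$, so $\|\mu\|^2=O_P(\sqrt p)$. Then $\|X\|^2=\mathrm{Tr}\,\Sigma_Y+O_P(\sqrt p)$.

Since $1/(1+x)\ge1-x+2x^2/3$ for $|x|\le1/2$, w.o.p.
$$
\mathrm{Tr}\,\Sigma_1-p\ge-\mathrm{Tr}\,D+\tfrac23(p\xi^2+\|V\|_F^2).
$$
The right side exceeds $p^{1/2+c}$ with probability tending to one, while $\mathrm{Tr}\,\Sigma_0=p$. So the fixed classifier $1\{\|x\|^2>p+\sqrt p\ln p\}$ succeeds. $\square$

## 5. Discussion

With both precision matrices unknown, the signal conditions found in [22] mark the limit of classification without memorization. They also mark the limit of classification with a bounded privacy budget and additive parameter $1/(np)$. The exponent $b^*$ gives the cost of passing them, and the case $b^*=\infty$ shows where improvement ends.

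We have not treated the phase boundaries, the $p^{o(1)}$ factors, asymmetric diagonal signals, or adaptation to unknown exponents. Our lower bound is also purely information-theoretic. It would be useful to know whether, in the phase $b^*=b_2$, the memorized information can always be extracted efficiently from queries to the classifier.

## Appendix A. Proof of lemmas

### A.1. Proof of Lemma 3.1

We have $E\imath=\mathrm{Mem}(L)$ and $E\imath^-\le Ee^{-\imath}\le1$. This gives the first claim.

For the second, let $P_a$ be the law of $h$ given $\Theta$ and the first $a$ training samples, $0\le a\le2n$. The samples are independent given $\Theta$. Averaging the privacy inequality therefore gives $P_a(S)\le e^\lambda P_{a-1}(S)+\omega$ for every $S$.

Take $S=\{h:P_a(h)>e^{\lambda+1}P_{a-1}(h)\}$. Then $P_a(S)\le P_a(S)/e+\omega$, so $P_a(S)\le2\omega$. Since $\imath=\sum_a\ln(P_a(h)/P_{a-1}(h))$, we get $P(\imath>2n(\lambda+1))\le4n\omega$. Thus $B\le1+2n(\lambda+1)+4n^2p\omega\le2n\lambda+7n$. $\square$

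### A.2. Proof of Lemma 3.2

All expectations are conditional on $\Theta$. At a cost of $2p^{-10}$, replace $F$ by $\tilde F-E\tilde F$. By (F1), $E\langle F,u\rangle^2\le2K^2$ for unit vectors $u$. Summing over an orthonormal basis of the subspace gives the bound $K\sqrt{2d}$.

Next, $E\|F\|^2\le K^2E\|\mathbb X-E\mathbb X\|_F^2\le4K^2np$, and $P(\imath>np)\le B_\Theta/(np)$. By Cauchy–Schwarz, the event $\{\imath>np\}$ contributes at most $2K\sqrt{B_\Theta}$.

Finally, put $T=\langle F,y(h)\rangle^2/(8K^2)$. If $h$ and $\mathbb X$ were independent, the sub-Gaussian bound in (F1) would give $Ee^T\le\sqrt2$. Changing measure gives $Ee^{T-\imath}\le\sqrt2$. Since $T\le\imath+e^{T-\imath}$, we get $E[T;\ \imath\le np]\le2B_\Theta$. So the event $\{\imath\le np\}$ contributes at most $4K\sqrt{B_\Theta}$. $\square$

### A.3. Proof of Lemma 3.3

Extend the definition of $\Delta_e^x$ to every $e$, as the difference between setting coordinate $e$ of $U^t$ to $x$ and to $o$. Differentiating the product law of the coins gives
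$$
\frac d{dt}Ef(U^t)=\sum_e\sum_{x\ne o}E\bigl[(1\{U_e=x\}-1\{U_e'=x\})\Delta_e^x\bigr].
$$
The variable $\Delta_e^x$ does not involve $U'_e$, and it depends on $U_e$ only through $\mathbb X$. So for every value $x'$,
$$
E[\Delta_e^x\mid U_e=x']=E[\Lambda_e^{x'}\Delta_e^x\mid U_e=U_e'=o].
$$
Each summand therefore equals $E[(\pi(x)\Lambda_e^x-\pi'(x)\bar\Lambda_e)\Delta_e^x\mid e\in\mathcal Z]$. Since $P(e\in\mathcal Z)=\pi(o)\pi'(o)$, this is (2). $\square$

### A.4. Proof of Lemma 3.4

We use the following consequence of Cauchy–Schwarz:
$$
\text{if }\mathrm{Var}\Bigl(\sum_it_if_i\Bigr)\le K^2\|t\|^2\text{ for all }t,\text{ then }\sum_i\mathrm{Cov}(h,f_i)^2\le K^2.\tag{4}
$$
Each difference in the lemma is the covariance of $h(X)$ with a likelihood ratio. Write $\Sigma=\Omega^{-1}$.

In (a), the ratio is $\exp(\pm\tau G_i-\tau^2\Omega_{ii}/2)$, where $G=\Omega(X-x)\sim N(0,\Omega)$. In (b), it is $(1+2\xi\Sigma_{ii})^{1/2}e^{-\xi X_i^2}$. Each is a function of one coordinate of a Gaussian vector. Its derivative has $L^2$ norm $O(\tau)$ and $O(\xi)$, respectively. The variance bound in (F1) and (4) prove both parts.

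In (c), the ratio is $c_e^\pm e^{\mp\eta X_iX_j}$, where
$$
c_e^\pm=\bigl((1\pm\eta\Sigma_{ij})^2-\eta^2\Sigma_{ii}\Sigma_{jj}\bigr)^{1/2}.\tag{5}
$$
Thus $c_e^\pm=1+O(\eta)$ and $|c_e^+-c_e^-|\le C\eta|\Sigma_{ij}|$.

Fix an integer $r_0\ge1+1/\alpha$ and expand the exponential to order $r_0$. Each remainder is $O(\eta^{r_0+1})$ in $L^2$. Together they contribute a vector of norm $O(p\eta^{r_0+1})=O(\eta^2)$ to $\Delta^\pm$.

For $1\le r\le r_0$, put
$$
m_{ir}=EX_i^r,\quad Q_{ir}=X_i^r-m_{ir},\quad\phi_{ir}=\mathrm{Cov}(h,Q_{ir}),\quad\psi_{er}=\mathrm{Cov}(h,Q_{ir}Q_{jr}).
$$
Then
$$
\mathrm{Cov}(h,X_i^rX_j^r)=\psi_{er}+m_{jr}\phi_{ir}+m_{ir}\phi_{jr}.
$$
By (F1), $\mathrm{Var}(\sum_it_iQ_{ir})\le C\|t\|^2$. Also
$$
\mathrm{Var}\Bigl(\sum_et_eQ_{ir}Q_{jr}\Bigr)\le C\sum_iE\Bigl[X_i^{2r-2}\Bigl(\sum_{j\ne i}t_{ij}Q_{jr}\Bigr)^2\Bigr]\le C\|t\|^2 .
$$
The last step uses Cauchy–Schwarz, the $L^4$ bound in (F1), and the previous variance bound. By (4), $\sum_i\phi_{ir}^2\le C$ and $\sum_e\psi_{er}^2\le C$.

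Since $m_{ir}=0$ for odd $r$, the terms containing $\phi$ add up to
$$
z_e^\pm=c_e^\pm\sum_{2\le r\le r_0,\ r\text{ even}}\frac{\eta^r}{r!}\,(m_{jr}\phi_{ir}+m_{ir}\phi_{jr}).
$$
Set $z=z^+$. Then $\|z\|^2\le C\eta^4p$. Moreover, $z$ is the image of $(\phi_{ir})\in\mathbb R^{r_0p}$ under a linear map that does not depend on $h$. Next,
$$
\|z^+-z^-\|^2\le C\eta^6\sum_{i,j,r}\Sigma_{ij}^2\phi_{ir}^2\le C\eta^6 .
$$
Hence $y^\pm=\Delta^\pm-z$ differs from $\mp\eta(\psi_{e1})_e$ by a vector of norm $O(\eta^2)$. This proves (c). $\square$

### A.5. Proof of Lemma 3.5

Let $\mathbf W$ be the $n\times p$ matrix of class $k$ samples minus their true mean. Put $G=\mathbf W^\top\mathbf W-n\Sigma_k$.

(a) By (5), $\ln c_e^\pm=\pm\eta(\Sigma_k)_e+O(\eta^2)$. So
$$
\Lambda_e^\pm=\exp(\mp\eta G_e+q_e^\pm),
$$
where the $q_e^\pm$ do not depend on the data and $|q_e^\pm|\le Cn\eta^2$.

Project $\mathbf W$, in Frobenius norm, onto the convex set $\{\|\mathbf W\|\le5\sqrt p\}$. Form $G$ from the projection and clip its entries to $\mathcal I=[-\sqrt n\ln p,\sqrt n\ln p]$. Call the result $\tilde G$. It is a $10\sqrt p$-Lipschitz function of $\mathbf W$, and $\tilde G=G$ w.o.p. by (F2).

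On $\mathcal I$, both functions $x\mapsto\exp(\mp\eta x+q_e^\pm)$ equal $1+O(\eta\sqrt n\ln p)$. So each has derivative $O(\eta)$, and their sum has derivative $O(\eta^2\sqrt n\ln p)$. Composing them with $\tilde G$ gives maps with the stated Lipschitz constants.

By (F2), $E[(\Lambda_e^\pm)^4\mid\Theta]\le C$. The mean squared approximation error is therefore at most $Cp^2P(\tilde G\ne G\mid\Theta)^{1/2}\le p^{-20}$.

(b) The likelihood ratio is $\exp(-\xi G_{ii}+q_i)$ with $|q_i|\le Cn\xi^2$. Clip $G_{ii}$ to $\mathcal I$, without projecting. The result is a $C\sqrt n$-Lipschitz function of column $i$ of $\mathbf W$ alone. So the vector of modified ratios is $C\xi\sqrt n$-Lipschitz. The error is bounded as in (a). $\square$

### A.6. Proof of Lemma 4.1

Suppose $W$ is independent of $A$ and has exchangeable coordinates with bounded fourth moments. Suppose also that $EW_iW_jW_kW_l=0$ whenever some index occurs exactly once. Expanding and using $\mathrm{Tr}\,A=0$ gives
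$$
E[(W^\top AW)^2\mid A]=(EW_1^4-EW_1^2W_2^2)\sum_iA_{ii}^2+2EW_1^2W_2^2\sum_{i\ne j}A_{ij}^2\le C\|A\|_F^2.\tag{6}
$$

Write $X=\pm\mu+X^\circ$ and $\mu=\epsilon\tau\mathbf 1+\tilde\mu$. By assumption, $\|\epsilon\tau\mathbf 1\|\le1$. The vector $\tilde\mu$ is independent of $A$ and has bounded, centered, i.i.d. coordinates. So $E[\|A\mu\|^2\mid A]\le C\|A\|_F^2$, and (6) applied to $\tilde\mu$ gives $E[(\mu^\top A\mu)^2\mid A]\le C\|A\|_F^2$. Hence
$$
X^\top AX=X^{\circ\top}AX^\circ+O_P(\|A\|_F).
$$

If $Y=0$, then $X^\circ$ is independent of $A$. Its law is invariant under permutations and sign changes, so (6) applies. Thus $X^\top AX=O_P(\|A\|_F)$.

If $Y=1$, then given $(A,\Theta)$ the variable $X^{\circ\top}AX^\circ$ has mean $\langle A,\Sigma\rangle$ and variance at most $8\|A\|_F^2$. The threshold $\|A\|_F\ln p$ therefore separates the two cases. $\square$

### A.7. Proof of Lemma 4.2

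Let $V_j$ be column $j$ of $V$ without its $j$th entry. If $V$ with row and column $j$ deleted is good, let $H_j$ be the inverse of the corresponding submatrix of $I+D+V$. Otherwise let $H_j=I$. Then $H_j$ is independent of $V_j$, and $\|H_j-I\|\le p^{-c}$.

When $V$ is good, block inversion gives
$$
u_j:=1/\Sigma_{jj}=1+D_j-V_j^\top H_jV_j,\qquad\Sigma_{ij}=-\Sigma_{jj}(H_jV_j)_i,
$$
$$
\mathrm{Tr}\,H_j=\mathrm{Tr}\,\Sigma-\|\Sigma\mathbf e_j\|^2/\Sigma_{jj}=\mathrm{Tr}\,\Sigma+O(1).
$$

(a) Given $H_j$, the map $V_j\mapsto((H_j-I)V_j)_i$ is linear, centered and $p^{-c}$-Lipschitz. By (F3), w.o.p. its absolute value is at most $\eta p^{-c}\ln p$. Since $\Sigma_{jj}=1+o(1)$ uniformly, (a) follows.

(b) Given $H_j$, the map $f(V_j)=\|H_j^{1/2}V_j\|$ is convex and $2$-Lipschitz, and $Ef^2=\sigma^2\mathrm{Tr}\,H_j\le1$. By (F3), $\mathrm{Var}f\le C\eta^2$, and $|f-Ef|\le\eta\ln p$ w.o.p. So w.o.p. $|f^2-\sigma^2\mathrm{Tr}\,H_j|\le C\eta\ln p$, which gives (b).

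(c) Write $u_j=\bar u+w_j+r_j$. When $V$ is good,
$$
r_j=-\bigl[V_j^\top(H_j-I)V_j-\sigma^2\mathrm{Tr}(H_j-I)\bigr]+O(\sigma^2).
$$
Given $H_j$, the bracket is centered, with variance at most $2\eta^4\nu\|H_j-I\|_F^2=o(p\eta^4\nu)$. Also $\sigma^4=o(p\eta^4\nu)$. When $V$ is not good, $r_j$ is polynomially bounded. Hence $Er_j^2=o(s^2)$.

Restrict all vectors to their first $m$ coordinates. Since $Ew_j^2\le s^2$, we obtain $\|\Pi(u-w)\|^2=o_P(ms^2)$ and $\|\Pi u\|^2=O_P(ms^2)$.

Finally, $v_j+u_j=u_j+1/u_j$, and the derivative of $x+1/x$ vanishes at $1$. On the good event, $u_j=1+o(1)$ uniformly. The identity $\|\Pi x\|^2=(2m)^{-1}\sum_{i,j}(x_i-x_j)^2$ then gives $\|\Pi(v+u)\|\le o(1)\|\Pi u\|$. Combining these bounds proves (c). $\square$
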